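# The Limits of Schrödinger PCA: How Many Eigenmodes Can a Schrödinger Operator on the Line Reproduce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger PCA replaces the principal components of a random field by the bound states of a particle with position-dependent mass. We determine how accurate this can be in one dimension. We assume a positive variance with a unique nondegenerate maximum and a nonnegative correlation kernel of small width $\sigma$, both smooth and rapidly decaying. The error is the largest $L^2$ error among the first $N$ modes, where $N$ is large and $N\sigma$ is small. The original method has error of order $\min\{1,N^2\sigma\}$. Under an explicit generic condition on the kernel, the best uniformly smooth mass and potential have error of order $\min\{1,N^3\sigma^2\}$, and no mass and potential, however rough, beat the order $\min\{N\sigma,N^3\sigma^2\}$. We attain this last bound for $N\le\sigma^{-\gamma}$, with any fixed $\gamma<1$, by letting the mass oscillate on the scale $\sigma$. The Gaussian kernel is not generic. For it, the optimal error in the same range is of order $N^{5/2}\sigma^{11/2}$ when the variance is generic.

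## I. Introduction

Principal component analysis (PCA) of a random field diagonalizes its covariance operator. Liu, Qian, Wang, Yan and Yang [1] observed that for short-range correlations the leading eigenmodes are close to the eigenstates of a Schrödinger operator. They read its potential from the variance and its mass from the variance and the correlation kernel. They left open how many modes are well approximated.

We answer this question on the line, and determine how much can be gained from *any* other mass and potential. Table I summarizes the results.

**TABLE I.** Order of the error on the first $N$ modes, for $N_0\le N\le c/\sigma$, under the assumptions of Section II A. Each entry is both an upper and a lower bound. The number $\beta$ is defined in Eq. (2), and $\gamma<1$ is fixed.

| Operator | Further assumptions | Error |
|---|---|---|
| That of [1] | none | $\min\{1,N^2\sigma\}$ |
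| Best with uniformly smooth coefficients | $\beta\ne0$ | $\min\{1,N^3\sigma^2\}$ |
| Best of all | $\beta\neq0$, $N\le\sigma^{-\gamma}$ | $\min\{N\sigma,N^3\sigma^2\}$ |
| Best of all | Gaussian kernel, generic variance, $N\le\sigma^{-\gamma}$ | $N^{5/2}\sigma^{11/2}$ |

For example, let the kernel be the average of two Gaussian densities of different widths. The operator of [1] stops being accurate after about $\sigma^{-1/2}$ modes. A better smooth operator lasts until $\sigma^{-2/3}$, and no uniformly smooth one lasts longer. A rapidly oscillating mass reaches $\sigma^{-\gamma}$ modes for every $\gamma<1$. No Schrödinger operator reproduces $c/\sigma$ modes with error tending to zero.

Several lines of earlier work are related. For Gaussian kernels the covariance is a Kac transfer operator, and upper bounds on its distance to a Schrödinger semigroup are classical [2, 3]. The logarithmic potential in that comparison is the starting point for our Gaussian case. Second-order operators that commute exactly with special integral operators go back to Slepian and Pollak [4]; see [5, 6] for recent results and [7] for a computational search within a chosen family. Birkhoff normal forms describe the spectrum near a nondegenerate well, and we borrow the scaling and grading used in [8]. We know of no earlier quantitative lower bound for this problem that holds against all masses and potentials. That bound and the matching construction are our main contributions.

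## II. Method

### A. Notations and Backgrounds

**Random field.** The covariance is
$$C(x,x')=a(x)\,\sigma^{-1}K\big((x-x')/\sigma\big)\,a(x'),\qquad x,x'\in\mathbb R. \tag{1}$$
Throughout we assume the following.

- The function $a$ is positive and Schwartz. The variance profile $A=a^2$ attains its maximum only at $0$, and $A(x)=1-x^2+O(x^3)$.
- The kernel $K$ is an even Schwartz probability density with second moment $2$. Its Fourier transform $S$ is nonnegative.

The numerical constants only fix units. We write
$$S(\xi)=s(\xi^2)=1-\xi^2+s_2\xi^4-s_3\xi^6+\cdots,\qquad \beta=s_3-\tfrac43s_2^2+\tfrac13s_2. \tag{2}$$
Since $K\geq0$, we have $s_2>0$ and $0<1-S(\xi)\le\xi^2$ for $\xi\ne0$.

**PCA.** With $P=-i\sigma\partial_x$, the covariance operator is $C=aS(P)a$. Its eigenvalues are $\lambda_0\ge\lambda_1\ge\cdots$, with real orthonormal eigenmodes $\phi_n$.

**Schrödinger equation.** A *Schrödinger operator* is a self-adjoint realization in $L^2(\mathbb R)$ of $H=PpP+V$. Here the inverse mass $p$ is positive, $V$ is real, and $1/p$ and $V$ are locally integrable. If $\psi_0,\dots,\psi_{N-1}$ are real orthonormal eigenstates for its $N$ lowest energies, set
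$$\operatorname{err}_N(H)=\max_{n<N}\min_\pm\|\phi_n\pm\psi_n\|_{L^2}.$$
If there are no such states, set $\operatorname{err}_N(H)=\sqrt2$.

Let $\mathcal E_N$ be the infimum of $\operatorname{err}_N(H)$ over all Schrödinger operators. Let $\mathcal E_N^B$ be the infimum over those for which $p$, $1/p$ and $V$ have norm at most $B$ in $C^8[-1,1]$. In both cases $H$ may depend on $A,K,\sigma$ and $N$.

The operator of [1], in the self-adjoint form derived in its Appendix A, is
$$H_*=PAP-A.$$

### B. The limits of the duality

**Theorem 1.** (Informal) *Let $N$ be large and $N\sigma$ small. Then $\operatorname{err}_N(H_*)\asymp\min\{1,N^2\sigma\}$. If $\beta\ne0$, then*
$$\mathcal E^B_N\asymp\min\{1,N^3\sigma^2\},\qquad \mathcal E_N\gtrsim\min\{N\sigma,N^3\sigma^2\},$$
*where $B$ is large and fixed. The last bound is attained when $N\le\sigma^{-\gamma}$ with $\gamma<1$ fixed. In that range the Gaussian kernel has $\mathcal E_N\asymp N^{5/2}\sigma^{11/2}$, provided $(\log A)^{(5)}(0)\ne0$.*

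The formal statement and the proof are in the appendices. We describe the idea of the lower bound here.

In suitably rescaled units, with $\hbar=1/N$, the Wronskians $W_{ij}=\hbar p(\psi_i\psi_j'-\psi_i'\psi_j)$ of eigenstates with energies $E_i$ satisfy the classical identities
$$\hbar W_{ij}'=(E_i-E_j)\psi_i\psi_j,\qquad \psi_1W_{23}+\psi_2W_{31}+\psi_3W_{12}=0. \tag{3}$$
Neither $p$, nor $V$, nor any derivative of $\psi_i$ appears in (3). So the identities can be used with rough coefficients and $L^2$ errors.

The PCA modes violate (3) by an amount $\rho$, which is $(N\sigma)^2$ when $\beta\neq0$. This alone suggests only that the error $\tau$ is at least of order $\rho$. To do better, we combine three pairs of consecutive modes into three travelling waves. The terms linear in $\psi_n-\phi_n$ then cancel to leading order, leaving
$$\rho\lesssim\tau^2+\tau/N. \tag{4}$$
The two terms give the two regimes of the theorem.

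### C. Discussions

**Error versus explained variance.** Since $\operatorname{tr}C=\sigma^{-1}K(0)\int A$, the first $N$ modes explain a fraction of order $N\sigma$ of the total variance. So for $\beta\ne0$ and $\sigma^{-1/2}\le N\le\sigma^{-\gamma}$, the optimal error is comparable to the fraction of variance explained.

**The meaning of $\beta$.** We have $\beta=0$ exactly when $S$ agrees through order $\xi^6$ with $(1+\kappa\xi^2)^{-1/\kappa}$ for some real $\kappa$. These are the Matérn-type spectra, and $\kappa=0$ is the Gaussian. For them, $A(x)S(\xi)$ has the same level curves near the origin as a classical Hamiltonian $p(x)\xi^2+V(x)$.

## III. Schrödinger PCA with an Oscillating Mass

### A. Motivation and Algorithm

**Why smooth coefficients fail.** A slowly varying medium has a quadratic local dispersion relation. When $\beta\ne0$, this differs from that of $C$ by a relative amount $(N\sigma)^2$, even after the eigenvalues are reparametrized. Over $N$ oscillations the phase error grows to $N^3\sigma^2$.

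**Oscillating mass.** A periodic medium has higher-order dispersion [9, 10]. We use
$$p(x)=1+2\sqrt{N\sigma}\sum_{\nu=2}^{M}v_\nu\Big(\frac{x}{\sqrt{N\sigma}}\Big)\cos\frac{\nu x}{\sigma}+O(N\sigma).$$
The construction has three steps.

1. Replace $C$ by a polynomial of $C$. This keeps the eigenmodes, and it moves the required dispersion coefficients into the cone that a periodic medium can produce.
2. Solve a Vandermonde system for the $v_\nu^2$, and correct the solution order by order.
3. Solve the resulting Schrödinger equation.

The oscillation leaves a ripple of size $O(N\sigma)$ on each eigenstate, which is the error in Theorem 1.

### B. Discussions

The two-scale expansion is standard [9]. It is also known that the first dispersion coefficient has a fixed sign [11] and can be optimized [12]. Creating slack and then removing a defect with oscillations whose squared amplitudes solve a linear system is an idea of Nash [13].

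The construction shows what a Schrödinger operator can represent. We claim no computational speedup, since the mass varies on the scale $\sigma$.

## IV. Examples

**Two Gaussians.** Mixtures of Gaussians are among the extensions proposed in [1]. For $S(\xi)=e^{-\xi^2}\cosh(u\xi^2)$ with $0<u<1$, Eq. (2) gives $\beta=-u^4/3\neq0$. At $N\asymp\sigma^{-3/4}$, every family of operators with uniformly smooth coefficients has error bounded away from zero. The oscillating mass has error of order $\sigma^{1/4}$, and this is optimal.

**One Gaussian.** Take $S(\xi)=e^{-\xi^2}$ and $A(x)=\exp(-x^2-x^5-x^8)$. At $N\asymp\sigma^{-1/2}$ the error of $H_*$ is of order one, while the optimal error is of order $\sigma^{17/4}$.

## V. Conclusions and discussions

For generic fields of the form (1), we have found the optimal accuracy of the PCA–Schrödinger duality, up to constants, for $N_0\le N\le\sigma^{-\gamma}$.

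Two questions remain. The lower bound for $\beta\ne0$ holds up to $N=c/\sigma$, but we have not matched it at that endpoint. We also prove nothing in higher dimensions. In three dimensions, high-contrast media can approximate nonlocal energies [14], so the answer there may be quite different.

## Appendix A: Formal Statement and Preliminaries

**Theorem 1.** (Formal) *Let $A,K$ be as in Section II A. Fix $\gamma\in(0,1)$ and a sufficiently large $B$. There are $N_0$ and $c>0$ such that the following hold for $N_0\le N\le c/\sigma$. All constants depend only on $A,K,\gamma,B$.*

*(a) $\operatorname{err}_N(H_*)\asymp\min\{1,N^2\sigma\}$.*

*(b) $\mathcal E_N^B\lesssim\min\{1,N^3\sigma^2\}$. The reverse inequality holds if $\beta\ne0$.*

*(c) If $\beta\neq0$, then $\mathcal E_N\gtrsim\min\{N\sigma,N^3\sigma^2\}$. If $N\le\sigma^{-\gamma}$, the reverse inequality holds for every $\beta$.*

*(d) If $S(\xi)=e^{-\xi^2}$ and $N\le\sigma^{-\gamma}$, then $\mathcal E_N\lesssim N^{5/2}\sigma^{11/2}$. The reverse inequality holds if, in addition, $(\log A)^{(5)}(0)\ne0$.*

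Appendix B proves (a), (b) and the upper bound in (d). Appendix C proves the lower bounds in (c) and (d). Appendix D proves the upper bound in (c). The lemmas of the present appendix are of a standard semiclassical type, and we prove them with the uniformity we need.

**Scaling.** Put
$$\varepsilon=\sqrt{N\sigma},\qquad\hbar=1/N,\qquad x=\varepsilon y,\qquad D=-i\hbar\partial_y,$$
so that $P=\varepsilon D$ and $\sigma=\varepsilon^2\hbar$. Functions are transported unitarily to $L^2(dy)$. By the choice of $c$ and $N_0$, both $\varepsilon$ and $\hbar$ are as small as we wish. Lemmas 1 and 2 need only $\hbar\le1$.

Let $L=\varepsilon^{-2}(1-C)\geq0$, with eigenvalues $\ell_n=\varepsilon^{-2}(1-\lambda_n)$. For a fixed constant $\Lambda$, let $\Pi$ project onto the modes with $\ell_n\le\Lambda$. A *word* is a product of the letters $y$ and $D$. Only finitely many words and values of $\Lambda$ will be used.

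**Lemma 1.** *For each word $\mathsf w$, we have $\|\mathsf w\Pi\|\lesssim1$.*

*Proof.* Let $m_k$ be the maximum of $\|\mathsf w\Pi\|$ over words of length at most $k$. It is finite because the eigenmodes are Schwartz functions. Evaluating $a,a'$ at $\varepsilon y$ and $S,S'$ at $\varepsilon D$,
$$[L,y]=i\hbar\varepsilon^{-1}aS'a,\qquad[L,D]=-i\hbar\varepsilon^{-1}(a'Sa+aSa').$$
Since $a'(0)=S'(0)=0$, each of $\varepsilon^{-1}a'$ and $\varepsilon^{-1}S'$ is a letter times a smooth function with bounded derivatives of all orders. Move all letters to the right. For a word $\mathsf w$ of length $k$ and a letter $X$, this gives $\|[L,\mathsf w]\Pi\|\lesssim m_k$ and $\|X[L,\mathsf w]\Pi\|\lesssim m_{k+1}$.

Next, $\varepsilon^2L=(1-A)+a(1-S)a$, while $x^2A\lesssim1-A$ and $\xi^2S^2\lesssim1-S$. Hence $\|XCv\|^2\lesssim\langle Lv,v\rangle+\|v\|^2$, and so $\|XC\mathsf w\Pi\|\lesssim m_k$. The identity
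$$X\mathsf w=XC\mathsf w+\varepsilon^2\big(X\mathsf wL+X[L,\mathsf w]\big)$$
now gives $m_{k+1}\lesssim m_k+\varepsilon^2m_{k+1}$. Induction finishes the proof. ∎

Write $T=\mathcal O(t)$ if $\|\mathsf wT\Pi\|\lesssim t$ for each word $\mathsf w$. By Lemma 1, replacing $a(\varepsilon y)$ and $S(\varepsilon D)$ by their Taylor polynomials of degree less than $k$, in any product of these operators and words, causes an error $\mathcal O(\varepsilon^k)$. The same holds for their derivatives. In particular,
$$L=D^2+y^2+\mathcal O(\varepsilon),\quad[L,y]=-2i\hbar D+\mathcal O(\varepsilon\hbar),\quad[L,D]=2i\hbar y+\mathcal O(\varepsilon\hbar). \tag{A1}$$
Iterating the first relation gives, for $\ell_n\le\Lambda$,
$$D^{2j}\phi_n=(\ell_n-y^2)^j\phi_n+O_{L^2}(\varepsilon+\hbar). \tag{A2}$$

**Lemma 2.** *For $\ell_n\le\Lambda$,*
$$\ell_{n+1}-\ell_n=2\hbar(1+O(\varepsilon)),\qquad\ell_n=(2n+1)\hbar+O(\varepsilon),\qquad\|y\phi_n\|^2=\ell_n/2+O(\varepsilon).$$

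*Proof.* We show by induction that $\lambda_n-\lambda_{n+1}=2\sigma(1+O(\sqrt{(n+1)\sigma}))$ while $(n+1)\sigma$ is small. This claim does not involve $N$, so we may choose $N$ at each step.

First take $N=1$. Use Hermite functions as trial functions for $L$, and the $\phi_n$ as trial functions for $D^2+y^2$. The min–max principle gives $\ell_n=2n+1+O(\varepsilon)$ for $n\le2$.

For $n\ge2$, assume the claim for the earlier gaps and take $N=n$. Then $\ell_n\in[1.9,2.6]$. For $b=y+iD$, Eq. (A1) gives
$$[L,b]=-2\hbar b+\mathcal O(\varepsilon\hbar),\qquad b^*b=L-\hbar+\mathcal O(\varepsilon),$$
and the corresponding relations for $b^*$. The approximate eigenvector $b^*\phi_n$ shows that $\ell_{n+1}\le\ell_n+2\hbar+O(\varepsilon\hbar)$. The approximate eigenvector $b\phi_{n+1}$ shows that $\ell_{n+1}-2\hbar=\ell_j+O(\varepsilon\hbar)$ for some $j$. By the induction hypothesis, $j\in\{n-1,n\}$.

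If $j=n-1$, then $b\phi_n$ and $b\phi_{n+1}$ are both close to multiples of $\phi_{n-1}$, because the gaps on both sides of $\ell_{n-1}$ are known. But their norms exceed $1$ and their inner product is $O(\varepsilon)$. So $j=n$. The constant in the resulting estimate comes only from (A1), so it does not grow with $n$.

Summing the gaps gives the second assertion. The third follows from (A1) and $\langle[L,yD]\phi_n,\phi_n\rangle=0$. ∎

Call $n$ a *bulk index* if $5/4\le\ell_n\le7/4$. Such indices satisfy $n<N$. On $I=[-1,1]$ define $k_n>0$ and $\theta_n$ by
$$A(\varepsilon y)S(\varepsilon k_n(y))=\lambda_n,\qquad\theta_n(y)=\hbar^{-1}\int_0^yk_n.$$
Then $k_n^2=\ell_n-y^2+O(\varepsilon)$ in $C^2(I)$, and $k_{n+1}-k_n\asymp\hbar$ by Lemma 2.

**Lemma 3.** *For a bulk index $n$, on $I$,*
$$\phi_n=\operatorname{Re}(\zeta_ne^{i\theta_n}),\qquad\hbar\phi_n'=k_n\operatorname{Re}(i\zeta_ne^{i\theta_n}).$$
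*Here $\|\zeta_n\|_{H^1(I)}\lesssim1$, and $\zeta_n=c_nk_n^{-1/2}+O(\varepsilon+\hbar)$ uniformly, for a constant $c_n$ with $|c_n|\asymp1$.*

*Proof.* We use two facts about Weyl quantization in the variable $x$ [15, Ch. 4]. Symbols with bounded derivatives of all orders give uniformly bounded operators. If $f$ has derivatives of a fixed polynomial growth and $g$ is Schwartz, then $\operatorname{Op}(f)\operatorname{Op}(g)=\operatorname{Op}(fg+\frac{\sigma}{2i}\{f,g\})+O(\sigma^2)$. The symbol of $C$ is $AS+O(\sigma^2)$ in the Schwartz class.

Extend $s$ smoothly across $0$ and put $t(x)=s^{-1}(\lambda_n/A(x))$ near $x=0$. Let $\chi$ be a fixed cutoff with small support that equals $1$ near $0$. The symbol
$$R(x,\xi)=\chi(x)\frac{\xi^2-t(x)}{\lambda_n-A(x)S(\xi)}$$
is smooth, and its derivatives are $O(1+\xi^2)$ uniformly in $\lambda_n$. Apply $\operatorname{Op}(R)$ to $(\lambda_n-C)\phi_n=0$. The bracket $\{R,AS\}$ vanishes at the origin, so it equals $R_1x+R_2\xi$ with bounded symbols $R_1,R_2$. By Lemma 1 its quantization is $O(\varepsilon)$ on $\phi_n$. Thus $(P^2-t)\phi_n=O(\sigma\varepsilon)$ where $\chi=1$, that is,
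$$\|\hbar^2\phi_n''+k_n^2\phi_n\|_{L^2(I)}\lesssim\varepsilon\hbar.$$

Define $\zeta_n=e^{-i\theta_n}(\phi_n-i\hbar\phi_n'/k_n)$ and $z=k_n^{1/2}\zeta_n$. Then
$$z'=\frac{k_n'}{2k_n}e^{-2i\theta_n}\bar z+O_{L^2}(\varepsilon).$$
Since $z$ is bounded in $L^2(I)$, it is bounded in $H^1(I)$. Integration by parts then gives $z=z(0)+O(\varepsilon+\hbar)$. Finally, $\|\phi_n\|_{L^2(I)}^2\ge1-\|y\phi_n\|^2\ge1/8-O(\varepsilon)$, so $|z(0)|\asymp1$. ∎

Call a real polynomial $f$ *admissible* if $f(\ell)=\ell+O(\varepsilon)$ in $C^1[0,\Lambda]$. We write $e_n=f(\ell_n)$.

**Lemma 4.** *Let $H$ be a Schrödinger operator with $L\le c_0(H+1)$ as forms, where $c_0\geq 1$ is fixed, and take $\Lambda=4\cdot10^4c_0$. Let $f$ be admissible, and let $U$ map the range of $\Pi$ into the domain of $H$. If*
$$\|(U-1)\Pi\|\le\vartheta,\qquad\|(HU-Uf(L))\Pi\|\le\rho,$$
*then $\operatorname{err}_N(H)\lesssim\vartheta+\rho/\hbar$.*

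*Proof.* We may assume that $\vartheta+\rho/\hbar$ is small. A unit vector $\psi$ in the spectral subspace $\{H\le3\}$ has $\|(1-\Pi)\psi\|\le0.01$. So this subspace is finite-dimensional.

Suppose $H\psi=E\psi$ with $E\le3$, and put $v=(U\Pi)^*\psi$. Then $\|v-\psi\|\le0.01+\vartheta$ and $\|(f(L)-E)v\|\le\rho$. The $e_m$ are $\hbar$-separated. Hence there is an $m$ with $|E-e_m|\le2\rho$ and $|\langle\psi,\phi_m\rangle|>0.9$. By Bessel's inequality, orthogonal eigenstates give different $m$.

Conversely, for each $m\le N$, the vector $U\phi_m$ shows that $H$ has an eigenvalue within $2\rho$ of $e_m$. So these are the lowest $N+1$ eigenvalues of $H$, and they are simple with gaps at least $\hbar/2$. For $n<N$, it follows that $U\phi_n$ lies within $O(\rho/\hbar)$ of a multiple of $\psi_n$. ∎

Since $1-S\le\xi^2$,
$$L\le DAD+\varepsilon^{-2}(1-A)+O(\varepsilon^2)\lesssim D^2+y^2+1. \tag{A3}$$
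So the form inequality in Lemma 4 holds for $\varepsilon^{-2}(H_*+1)$. It also holds for every $DpD+V$ with $p\ge\frac12$ and $V\ge\frac12(y^2-1)$. The constant $c_0$ depends only on $A$.

## Appendix B: Smooth Coefficients

**Lemma 5.** *There are an admissible $f$ and an operator $H_0=Dp_0D+V_0$ such that*
$$f(L)=H_0+\rho Q+\mathcal O(\rho\varepsilon) \tag{B1}$$
*in each of the following cases:*

*(i) $K$ is arbitrary, $\rho=\varepsilon^4$ and $Q=\beta D^6$;*

*(ii) $S=e^{-\xi^2}$, $N\le\sigma^{-\gamma}$, $\rho=\sigma^4\varepsilon^3$ and $Q=\beta'D^2yD^2$, where $\beta'=(\log A)^{(5)}(0)/45$.*

*We have $p_0\ge\frac12$ and $V_0\ge\frac12(y^2-1)$, and the coefficients of $\varepsilon^2H_0$ are uniformly smooth in $x$. On $I$, $p_0=1+O(\varepsilon)$ in $C^1$, and for bulk indices*
$$e_n=p_0k_n^2+V_0+O(\rho+\hbar). \tag{B2}$$
*In case (i), $p_0=1+(2s_2-1)\varepsilon^2y^2+O(\varepsilon^3)$ on $I$.*

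*Proof.* We work with formal Weyl symbols in $x,\xi,\sigma$, with weights $1,1,2$. A term of weight $k$ is $\mathcal O(\varepsilon^k)$. If $F$ is a real power series at $1$, the symbol of $F(C)$ is $F(AS)+O(\sigma^2)$, and it is real and even in both $\xi$ and $\sigma$. Its part of degree at most two in $\xi$ quantizes to an operator $PpP+V$. A truncation of this part will be $\varepsilon^2H_0$, and $f(\ell)$ will be the corresponding truncation of $\varepsilon^{-2}F(1-\varepsilon^2\ell)$.

(i) Take $F(\lambda)=(\lambda^{-\kappa}-1)/\kappa$ with $\kappa=2s_2-1$, read as $-\log\lambda$ if $\kappa=0$. Expanding gives
$$F(S)=\xi^2+\beta\xi^6+O(\xi^8),\qquad F(AS)=A^{-\kappa}F(S)+F(A).$$
Terms divisible by $\sigma^2\xi^4$ have weight at least $8$. So modulo weight $8$, the only term of degree above two in $\xi$ is $\beta\xi^6$. Also $p=A^{-\kappa}+O(\sigma^2)$.

(ii) Put $\Phi=-\log A$ and $Y=-\log(e^{-\Phi/2}e^{-P^2}e^{-\Phi/2})$. By the symmetric Baker–Campbell–Hausdorff formula, $Y$ is $P^2+\Phi$ plus nested brackets of odd length $m\ge3$. A bracket with $i$ factors $P^2$ is $\sigma^{m-1}$ times an operator of degree at most $2i-m+1$ in $P$. So for $m\le5$, only $\operatorname{ad}^4\Phi$ has degree above two, where $\operatorname{ad}=[P^2,\cdot\,]$.

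The part of $Y$ linear in $\Phi$ is
$$\tfrac{\operatorname{ad}}2\coth\big(\tfrac{\operatorname{ad}}2\big)\Phi=\big(1+\tfrac1{12}\operatorname{ad}^2-\tfrac1{720}\operatorname{ad}^4+\cdots\big)\Phi,$$
and $\operatorname{ad}^4\Phi$ has symbol $16\sigma^4\Phi^{(4)}(x)\xi^4$. Take $F(C)=Y+\frac{\sigma^4}{45}\Phi^{(4)}(0)Y^2$. Its terms of degree above two in $\xi$ are $\sigma^4\beta'x\xi^4$, plus $\sigma^4$ times terms of weight at least $6$. Truncate at a fixed weight $k$ with $\varepsilon^k\le\sigma^4\varepsilon^6$. This is possible because $\varepsilon^2\le\sigma^{1-\gamma}$.

In both cases $p=1+O(x^2+\sigma^2)$ and $V=x^2+O(|x|^3+\sigma^2)$. Keep these polynomials in a small fixed neighborhood of $x=0$, and interpolate to $1$ and $x^2$ outside it. By Lemma 1 the change is $\mathcal O(\varepsilon^k)$ for every $k$, and the lower bounds on $p_0,V_0$ now hold. Finally, (B2) follows by evaluating $F(AS)$ at $(\varepsilon y,\varepsilon k_n)$, since $\sigma^2/\varepsilon^2\le\hbar$. ∎

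**Upper bounds.** Apply Lemma 4 with $U=1$. Since $L=\varepsilon^{-2}(H_*+1)+\mathcal O(\varepsilon^2)$, the error of $H_*$ is $O(N\varepsilon^2)=O(N^2\sigma)$. Lemma 5 gives the errors $O(N\varepsilon^4)=O(N^3\sigma^2)$ and $O(N\sigma^4\varepsilon^3)=O(N^{5/2}\sigma^{11/2})$. As the error never exceeds $\sqrt2$, this proves the upper bounds in (a), (b) and (d).

For later use, (B1) and (A2) give
$$H_0\phi_n=e_n\phi_n-\rho r_n,\qquad r_n=q(y,\ell_n)\phi_n+O_{L^2(I)}(\varepsilon+\hbar), \tag{B3}$$
where $q=\beta(\ell-y^2)^3$ in case (i) and $q=\beta'y(\ell-y^2)^2$ in case (ii).

**Lower bounds in (a) and (b).** Let $H$ satisfy the $C^8$ bound. We may assume that $\tau=\operatorname{err}_N(H)$ is small, and we choose signs so that $\|\psi_n-\phi_n\|\le\tau$. Take $H_0$ from case (i). Multiply $H$ by a constant so that $H=DpD+V$ with $p(0)=p_0(0)$.

Let $\tilde p,\tilde V$ be the Taylor polynomials of degree $7$ of $p-p_0$ and $V-V_0$ in $y$. The remainders are $O(\varepsilon^6)$ in $C^1(I)$. Label by $j=1,2,3$ three modes with $\ell_j$ near $1.3$, $1.5$ and $1.7$. With $\eta_j=E_j-e_j$ and sup norms on $I$, set
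$$F_j=\tilde p\,(\ell_j-y^2)+\tilde V-\eta_j-\beta\varepsilon^4(\ell_j-y^2)^3,\qquad\Delta=\|\tilde p\|+\sum_j\|\tilde V-\eta_j\|+|\beta|\varepsilon^4.$$
By (B1) and (A2),
$$(H-E_j)\phi_j=F_j\phi_j+O_{L^2(I)}\big((\varepsilon+\hbar)\Delta+\varepsilon^5\big).$$

The second divided difference of the $F_j$ at the nodes $\ell_j$ is a constant plus $3\beta\varepsilon^4y^2$, so it controls $|\beta|\varepsilon^4$. The first difference then controls $\tilde p$, because $\tilde p(0)=0$. Hence $\|F_j\|\asymp\Delta$ for some $j$.

For this $j$ let $\chi=\chi_0F_j$, where $\chi_0\ge0$ is a fixed bump function in $I$. The commutator $[H,\chi]$ is real and antisymmetric, so
$$\langle\chi(H-E_j)\phi_j,\psi_j\rangle=-\langle[H,\chi]\phi_j,\psi_j-\phi_j\rangle=O(\hbar\tau\Delta).$$
The left side equals
$$\int\chi_0F_j^2\phi_j^2+O\big((\tau+\varepsilon+\hbar)\Delta^2+\varepsilon^5\Delta\big).$$
The integral is $\gtrsim\Delta^2$ by Lemma 3, since $F_j$ is a polynomial of bounded degree. Therefore
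$$\Delta\lesssim\hbar\tau+\varepsilon^5.$$

If $\beta\ne0$, then $\Delta\gtrsim\varepsilon^4$ and $\tau\gtrsim N^3\sigma^2$. For $H_*$ we have $\tilde p=-2s_2\varepsilon^2y^2+O(\varepsilon^3)$ with $s_2>0$, so $\Delta\gtrsim\varepsilon^2$ and $\tau\gtrsim N^2\sigma$. ∎

## Appendix C: The Lower Bound for Arbitrary Coefficients

We prove (4) in case (i) with $\beta\ne0$ and in case (ii) with $\beta'\ne0$. It gives $\tau\gtrsim\min\{\sqrt\rho,N\rho\}$, which is the lower bound in (c) and in (d).

Let $H=DpD+V$ be any Schrödinger operator, and let $\tau=\operatorname{err}_N(H)$. Put $\omega=\tau+\rho$, which we may assume small. Choose signs so that $u_n=\psi_n-\phi_n$ has norm at most $\tau$.

Choose three pairs $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of consecutive bulk indices, with $\ell_n$ near $1.3$, $1.5$ and $1.7$. A *triple* consists of one index from each pair.

**Step 1: The perturbed identities.** Let $W^0_{mn}=\hbar p_0(\phi_m\phi_n'-\phi_m'\phi_n)$, which is bounded on $I$ by Lemma 3. For a real number $\varkappa$, write
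$$E_n=\varkappa e_n+\eta_n,\qquad w_{mn}=W_{mn}-\varkappa W^0_{mn}.$$
By (3) and (B3),
$$\hbar w_{mn}'=(\eta_m-\eta_n)\psi_m\psi_n+\varkappa\big[(e_m-e_n)(\psi_m\psi_n-\phi_m\phi_n)+\rho(r_m\phi_n-r_n\phi_m)\big], \tag{C1}$$
$$\sum_{\rm cyc}\big(\psi_lw_{mn}+\varkappa u_lW^0_{mn}\big)=0. \tag{C2}$$

**Step 2: An estimate on one wavelength.** Divide $I$ into $2N$ windows $J$ of length $\hbar$. Summing over the six indices, set
$$\mu_J^2=\hbar^{-1}\sum_n\int_J(u_n^2+\rho^2r_n^2),\qquad\text{so that}\quad\sum_J\hbar\mu_J^2\lesssim\omega^2.$$
Call $J$ *good* if $\mu_J\le c_1$, where $c_1$ is a small constant. We claim that for each good window and each triple $(l,m,n)$, in any order,
$$|\eta_n|+\sup_J\big(|w_{lm}|+|w_{mn}|+|w_{nl}|\big)\lesssim|\varkappa|\mu_J+|\eta_l|+|\eta_m|. \tag{C3}$$

Parametrize $J$ by $t\in[0,1]$. Integrate (C1) and substitute into (C2). The function
$$w_{mn}(0)\psi_l+w_{nl}(0)\psi_m+w_{lm}(0)\psi_n+\eta_n\Big(\psi_m\int_0^t\psi_n\psi_l-\psi_l\int_0^t\psi_m\psi_n\Big)$$
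then has $L^2(dt)$ norm bounded by a constant times the right side of (C3).

By Lemma 3, each $\psi_i$ is within $O(c_1+\varepsilon+\hbar)$ in $L^2(dt)$ of a pure wave $\operatorname{Re}(z_ie^{ik_it})$. Here $|z_i|\asymp1$, and the constants $k_i\asymp1$ are uniformly separated. For pure waves, the four functions in the display are linearly independent. Indeed, only the fourth contains the frequency $k_l+k_m+k_n$, and its coefficient is
$$\frac{z_lz_mz_n}{8i}\Big(\frac1{k_n+k_l}-\frac1{k_m+k_n}\Big)\ne0.$$
The independence is uniform by compactness, and it persists under small $L^2$ perturbations. This bounds $\eta_n$ and the values $w(0)$. Equation (C1) then gives (C3).

**Step 3: Normalizing the energies.** Shift the $E_n$ by a constant and choose $\varkappa$ so that $\eta=0$ at the first indices of $\mathcal P_1$ and $\mathcal P_2$. Some window has $\mu_J\lesssim\omega$, and it is good.

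If $\varkappa=0$, then (C3) makes three energies equal. This is impossible, because a second-order equation cannot have three orthonormal solutions. The identities (3) are unchanged when all $E_n$ and $W_{mn}$ are divided by $\varkappa$, so we may take $\varkappa=1$.

Applying (C3) on this window, first with $n\in\mathcal P_3$ and then with the two remaining indices, gives $|\eta_n|\lesssim\omega$ for all six indices. Let $G$ be the union of the good windows. For $m,n$ in different pairs, (C3) now yields
$$\sup_G|w_{mn}|\lesssim1,\qquad\|w_{mn}\|_{L^2(G)}\lesssim\omega,\qquad|I\setminus G|\lesssim\omega^2. \tag{C4}$$

**Step 4: Travelling waves.** From now on, for $j=1,2,3$, the symbols $\theta_j,k_j,e_j$ refer to the first index of $\mathcal P_j$. For $n\in\mathcal P_j$ put $z_n=\zeta_ne^{i(\theta_n-\theta_j)}$. These functions are bounded in $H^1(I)$, and $\phi_n=\operatorname{Re}(z_ne^{i\theta_j})$.

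For $\mathcal P_j=\{n,n+1\}$ let $d_j=\operatorname{Im}(z_n\bar z_{n+1})$. By Lemma 3, up to an error $O(\varepsilon+\hbar)$, $d_j$ is a function of size $\asymp1$ times $\sin(\theta_n-\theta_{n+1}+\text{const})$. Moreover $(\theta_{n+1}-\theta_n)'\asymp1$. So there is an interval $I'\subset I$ of length $\gtrsim1$ on which all three $|d_j|$ are $\gtrsim1$.

On $I'$ define $\alpha_n=\bar z_{n+1}/(id_j)$ and $\alpha_{n+1}=-\bar z_n/(id_j)$. These are bounded in $H^1(I')$, and
$$\sum_{n\in\mathcal P_j}\alpha_n\phi_n=e^{i\theta_j},\qquad\sum_{n\in\mathcal P_j}\alpha_n\hbar\phi_n'=ik_je^{i\theta_j}+O(\hbar),\qquad\operatorname{Re}(\alpha_nz_n)=1. \tag{C5}$$
The last identity holds for each of the six indices. Set
$$\hat u_j=e^{-i\theta_j}\sum_{n\in\mathcal P_j}\alpha_nu_n,\qquad g_j=e^{-i\theta_j}\sum_{n\in\mathcal P_j}\alpha_n(\eta_n\phi_n+\rho r_n),$$
$$\hat w_{ij}=e^{-i(\theta_i+\theta_j)}\sum_{m\in\mathcal P_i,\,n\in\mathcal P_j}\alpha_m\alpha_nw_{mn}.$$

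**Step 5: The cancellation.** Write $X\simeq Y$ if
$$\Big|\int_G\chi\,(X-Y)\Big|\lesssim(\omega^2+\hbar\omega)\|\chi\|_{C^1}\qquad\text{for all }\chi\in C_c^1(I').$$
This relation is preserved under multiplication by functions bounded in $C^1$.

We have $\hbar\hat w_{ij}'\simeq0$. To see this, integrate by parts on each component of $G$ and use (C4). The interior term is $O(\hbar\omega)$. There are $O(\omega^2/\hbar)$ bad windows, and each contributes boundary terms of size $O(\hbar)$.

Now multiply (C1) by $e^{-i(\theta_i+\theta_j)}\alpha_m\alpha_n$ and sum over $m\in\mathcal P_i$ and $n\in\mathcal P_j$. Terms at least quadratic in $(u,\eta)$ are $O(\omega^2)$ in $L^1$. Derivatives of the $\alpha_n$ cost $O(\hbar\omega)$ in $L^1(G\cap I')$, as does replacing $e_n$ by $e_j$. By (C5),
$$i(k_i+k_j)\hat w_{ij}\simeq(e_i-e_j)(\hat u_i+\hat u_j)+g_i-g_j.$$
By (B2), $e_i-e_j=p_0(k_i^2-k_j^2)+O(\rho+\hbar)$. Therefore
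$$\hat w_{ij}\simeq-ip_0(k_i-k_j)(\hat u_i+\hat u_j)-i\,\frac{g_i-g_j}{k_i+k_j}. \tag{C6}$$
Combining (C2) over the eight triples in the same way gives
$$\sum_{\rm cyc}\big[\hat w_{23}+ip_0(k_3-k_2)\hat u_1\big]\simeq0. \tag{C7}$$

Substitute (C6) into (C7). The coefficient of $\hat u_1$ is
$$-ip_0\big[(k_1-k_2)+(k_3-k_1)\big]+ip_0(k_3-k_2)=0,$$
and likewise for $\hat u_2$ and $\hat u_3$. Multiply what remains by $p_0(k_1+k_2)(k_2+k_3)(k_3+k_1)$ and use (B2) again. We obtain
$$\sum_{\rm cyc}(e_3-e_2)g_1\simeq0. \tag{C8}$$
In (C8) we may integrate over all of $I'$, since $\|g_j\|_{L^2}\lesssim\omega$ and $|I\setminus G|^{1/2}\lesssim\omega$.

**Step 6: Removing the unknown energies.** Take $\chi$ real, bounded in $C^1$, with $\int\chi=0$. We have
$$e^{-i\theta_j}\alpha_n\phi_n=\tfrac12\alpha_nz_n+\tfrac12\alpha_n\bar z_ne^{-2i\theta_j}.$$
The first term has constant real part by (C5). The second integrates against $\chi$ to $O(\hbar)$, by parts. So the $\eta_n$ contribute only $O(\hbar\omega)$ to the real part of (C8). By (B3) and (C5),
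$$\rho\,\Big|\int\chi\sum_{\rm cyc}(e_3-e_2)\,q(y,e_1)\,dy\Big|\lesssim\omega^2+\hbar\omega+\rho(\varepsilon+\hbar).$$

Up to a factor of size $\asymp1$, the sum is the second divided difference of $q$ in its last variable. This is $\beta(e_1+e_2+e_3-3y^2)$ in case (i), and $\beta'y$ in case (ii). Let $\chi$ be the derivative of a nonnegative bump function of fixed size, supported in $I'$ at distance $\gtrsim1$ from $0$. Then the integral has absolute value $\gtrsim1$.

Since $\rho$, $\varepsilon$ and $\hbar$ are small, the terms containing $\rho$ on the right can be absorbed. This leaves $\rho\lesssim\tau^2+\hbar\tau$. ∎

*Remark.* The proof uses only six eigenstates. It does not require their energies to be ordered, or to lie at the bottom of the spectrum.

## Appendix D: Construction of the Oscillating Mass

For $N\le\sigma^{-1/2}$, the upper bound in (c) follows from (b). So let $\sigma^{-1/2}\le N\le\sigma^{-\gamma}$, which implies $\hbar\le\varepsilon^2$. Fix $\Lambda$ as in Lemma 4 and (A3), and set $R=\sqrt\Lambda+2$ and $M=\lceil2/(1-\gamma)\rceil$.

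**Step 1: Formal setting.** We treat $z=x/\sigma$ as an independent variable. In this appendix $P=\varepsilon D$ acts on $y$ only, and the full momentum is $Z+P$, where $Z=-i\partial_z$.

Let $\mathcal A$ be the algebra of formal series $\sum_{i,j\ge0}\varepsilon^ir_{ij}P^j$. The coefficients are smooth in $y\in[-R-1,R+1]$, trigonometric polynomials in $z$, and polynomials in $\hbar$. The product rule is $Pr=rP-i\varepsilon\hbar\,\partial_yr$. The term $\varepsilon^irP^j$ has *degree* $i+j$, and $\langle\cdot\rangle$ denotes the mean over $z$.

A $z$-independent element that is formally symmetric and preserves real functions can be written as $\sum_jP^jb_jP^j$, where the $b_j(y)$ are real series in $\varepsilon$. Indeed, in each degree its top-order term has even order and a real coefficient, and can be subtracted.

**Step 2: The target.** Write $-s(t)/s'(t)=\sum_j\delta_jt^j$, so that $\delta_0=1$. Let $T_0=s^{-1}(C)$, as a formal series in $1-C$. As in Lemma 5, its symbol is $s^{-1}(AS)+O(\sigma^2)$. Hence
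$$T_0\equiv P^2+\varepsilon^2y^2\sum_j\delta_jP^{2j}\pmod{\varepsilon^3\mathcal A}.$$
For constants $h_2,\dots,h_M$ chosen below, put $T=T_0+\varepsilon^2\sum_{j=2}^Mh_jT_0^j$. Setting the other $h_j$ to zero, we get
$$T=P^2+\varepsilon^2\sum_jP^jb_jP^j,\qquad b_j\equiv h_j+\delta_jy^2\pmod\varepsilon. \tag{D1}$$

**Step 3: The effective operator.** For real functions $v=(v_0,\dots,v_M)$ of $y$, let
$$p_1=2\sum_{\nu=2}^Mv_\nu\cos\nu z,\qquad p=1+\varepsilon p_1+\varepsilon^2v_1,\qquad\mathsf H=(Z+P)p(Z+P)+\varepsilon^2v_0.$$
Then $\mathsf H=Z^2+\mathsf B$ acts on $\mathcal A$, and $\mathsf B$ raises the degree.

We solve $\mathsf HU=U\Gamma$ with $\Gamma$ independent of $z$, $U=1+\tilde U$ and $\langle\tilde U\rangle=0$. The equations are
$$\Gamma=\langle\mathsf BU\rangle,\qquad Z^2\tilde U=U\Gamma-\mathsf BU,$$
and they determine $\Gamma$ and $\tilde U$ degree by degree. Since $\mathsf B1$ has degree at least $2$, so does $\tilde U$. Modulo $\varepsilon$ the solution is $U=1$, $\Gamma=P^2$. At the next order,
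$$\tilde U\equiv-\varepsilon\sum_{2\le|\nu|\le M}v_{|\nu|}e^{i\nu z}\frac{(\nu+P)P}{\nu^2+2\nu P}\pmod{\varepsilon^2\mathcal A}.$$
Insert this into $\Gamma=\langle\mathsf BU\rangle$, use $\langle(2ZP+P^2)\tilde U\rangle=0$, and add the terms with $\pm\nu$:
$$\Gamma\equiv P^2+\varepsilon^2\Big[v_0+v_1P^2-2\sum_{\nu=2}^Mv_\nu^2\Big(P^2+\frac{P^4}{\nu^2-4P^2}\Big)\Big]\pmod{\varepsilon^3\mathcal A}. \tag{D2}$$

To make $\Gamma$ symmetric, let $\mathsf G=\langle U^*U\rangle\in1+\varepsilon^2\mathcal A$. The element $\mathsf G\Gamma=\langle U^*\mathsf HU\rangle$ is symmetric. Replace $U$ by $U\mathsf G^{-1/2}$ and $\Gamma$ by $\mathsf G^{1/2}\Gamma\mathsf G^{-1/2}$, which is symmetric. Commutators gain a factor $\varepsilon$, so (D2) is unchanged. Also $U-1$ still has degree at least $2$.

All these operations preserve real functions. Thus $\Gamma=P^2+\varepsilon^2\sum_jP^j\Gamma_j(v)P^j$. Each $\Gamma_j(v)$ is a series in $\varepsilon$ whose coefficients are polynomials in $\hbar$, $v$ and the derivatives of $v$. Modulo $\varepsilon$,
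$$\Gamma_0=v_0,\qquad\Gamma_1=v_1-2\sum_{\nu=2}^Mv_\nu^2,\qquad\Gamma_j=-2\cdot4^{j-2}\sum_{\nu=2}^M\nu^{2-2j}v_\nu^2\quad(j\ge2). \tag{D3}$$

**Step 4: Matching.** We solve $\Gamma_j(v)=b_j$ for $0\le j\le M$, with $v=\sum_k\varepsilon^kv^{(k)}$.

The matrix $\mathsf M=(-2\cdot4^{j-2}\nu^{2-2j})_{2\le j,\nu\le M}$ is a scaled Vandermonde matrix, so it is invertible. Choose $(h_2,\dots,h_M)=\mathsf M(h,\dots,h)$ with $h$ a large constant. By (D1) and (D3), the leading equations for $j\ge2$ become
$$\big(v_\nu^{(0)}\big)^2=h+y^2(\mathsf M^{-1}\delta)_\nu,\qquad\delta=(\delta_2,\dots,\delta_M).$$
For large $h$ the right side is positive on $[-R-1,R+1]$, so it has a smooth positive square root. The equations for $j=0,1$ give $v_0^{(0)}=y^2$ and determine $v_1^{(0)}$.

The Jacobian of (D3), for $j\le M$, is invertible at $v^{(0)}$. At order $\varepsilon^k$, the equations state that this Jacobian applied to $v^{(k)}$ equals an expression in the earlier terms and their derivatives. So all $v^{(k)}$ exist, are smooth in $y$, and are polynomial in $\hbar$.

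Only the terms with $j>M$ remain unmatched. Hence $\mathsf HU-UT$ has degree at least $2M+4$.

**Step 5: An actual operator.** Truncate all series at degree $2M+4$. There is an admissible polynomial $f$ with $\varepsilon^{-2}T=f(L)+\mathcal O(\varepsilon^{2M+2})$. Let $\chi$ be a cutoff supported in $|y|<R+1$ and equal to $1$ near $[-R,R]$. Substitute $z=x/\sigma$, let $D$ again be the full derivative, and define
$$H=D\big[1+\chi(p-1)\big]D+y^2+\chi(v_0-y^2),\qquad U_\chi=1+\chi(U-1).$$
The coefficients of $H$ differ from $1$ and $y^2$ by $O(\varepsilon)$, so Lemma 4 applies to $H$. By Lemma 1, $\|(U_\chi-1)\Pi\|\lesssim\varepsilon^2$. By Step 4, for $\ell_n\le\Lambda$,
$$\|(H-e_n)U_\chi\phi_n\|_{L^2(|y|\le R)}\lesssim\varepsilon^{2M+2}. \tag{D4}$$

We extend (D4) to the whole line. Suppose that $\|\mathsf w\phi_n\|_{L^2(|y|>R')}\lesssim\varepsilon^k$ for all words $\mathsf w$, where $\sqrt\Lambda+1\le R'<R$. This holds for $k=0$ by Lemma 1. Let $\chi_1$ vanish on $|y|\le R'$ and equal $1$ slightly further out, and put $u=\chi_1\mathsf w\phi_n$.

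Commutators carry a factor $\hbar\le\varepsilon$. Also $L-D^2-y^2$ is $\varepsilon$ times a polynomial differential operator, up to $\mathcal O(\varepsilon^{k+1})$. Hence $(D^2+y^2-\ell_n)u=O(\varepsilon^{k+1})$. Since $y^2-\ell_n\ge1$ on the support of $u$, pairing with $u$ gives $\|u\|\lesssim\varepsilon^{k+1}$.

By induction, every $\mathsf w\phi_n$ is smaller than any fixed power of $\varepsilon$ on $|y|>R$. The coefficients of $(H-e_n)U_\chi$, as a combination of words, are $O(\varepsilon^{-2})$. So (D4) holds in $L^2(\mathbb R)$.

The range of $\Pi$ has dimension $O(N)$, so $\|(HU_\chi-U_\chi f(L))\Pi\|\lesssim N^{1/2}\varepsilon^{2M+2}$. Lemma 4 gives
$$\operatorname{err}_N(H)\lesssim\varepsilon^2+N^{3/2}\varepsilon^{2M+2}\lesssim N\sigma,$$
because $\varepsilon^{2M}\le\sigma^{(1-\gamma)M}\le\sigma^2\le N^{-2}$. This completes the proof of Theorem 1. ∎
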